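# SPARSE PRINCIPAL COMPONENT ANALYSIS WITH SIGN-BLIND MISSING OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

In single-cell data, whether an entry is recorded depends on its value. We study a sparse spiked model of fixed rank with Gaussian noise, in which the missing pattern may be chosen in any way, even adversarially, from the scores and the absolute values of all entries. We assume an overlap condition on the pattern, and that $(1+\lambda)\max_j|V_j|^2\le 1/m$, where $\lambda$ is the spike strength and $V_j$ is the loading vector of feature $j$. The principal subspace can then be estimated at the complete-data minimax rate plus a term $\exp(-e^{cm})$. For $\lambda=1$, we show that a doubly exponential term is unavoidable at every sample size. Thus the complete-data rate is reached when $m$ is of order $\log\log n$. A polynomial-time version is given for $n\lambda^2\gtrsim s^2\log(np)$, where $s$ is the sparsity. For Gaussian scores and observation rates bounded below, the upper bounds allow a different unknown dropout curve for every gene in every batch, provided that each batch has two cells. With one cell per batch, the required sample size can be exponential in $\sqrt s$.

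*Key words and phrases.* PCA, missing not at random, incidental parameters, minimax rate, single-cell data.

## 1. Introduction

Sparse principal component analysis (PCA) is well understood for complete data. With $n$ samples, $p$ features, $s$ relevant features and a fixed number of spikes of size $\lambda$, the minimax squared error for the principal subspace is of order $\varepsilon_n^2\wedge1$, where

$$\varepsilon_n^2=\frac{1+\lambda}{\lambda^2}\,\frac{s\log(ep/s)}{n}\tag{1}$$

(Cai, Ma and Wu (2013), Vu and Lei (2013)).

Park and Zhao (2019) took up this problem for single-cell RNA sequence (scRNA-seq) data, where missingness is both heterogeneous and value dependent. Their theory covers heterogeneity: entries are observed independently with probabilities $p_{ij}$ determined by the parameters. Their simulations cover value dependence, through eight dropout curves. All eight curves are even functions. We show that this symmetry can take the place of a model for the missing mechanism.

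Most PCA theory for incomplete data takes the pattern to be independent of the values; see Lounici (2013), Elsener and van de Geer (2019), and Zhu, Wang and Samworth (2022). Chen et al. (2026) let the pattern share latent factors with the data but keep it independent of the noise. Sportisse, Boyer and Josse (2020) obtained consistency for probabilistic PCA with nonignorable missingness by using pivot variables that do not drive the mechanism. Bhattacharyya et al. (2025) learned Gaussian distributions under known censoring. Ma et al. (2024) and Verchand et al. (2026) studied the cost of an unrestricted nonignorable component.

The closest works are Li et al. (2024) and A et al. (2025), on matrix completion by pairwise pseudo-likelihood. The latter allows observation probabilities $p_{ij}\pi(X_{ij})$ with one unknown curve $\pi$. These methods estimate the whole signal matrix. That route does not lead to (1) for bounded $\lambda$, because the individual scores cannot then be estimated consistently.

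We prove the following, for fixed rank and under the conditions of Section 1.3.

1. For every mechanism that does not look at signs, the squared error is at most $C\varepsilon_n^2+C\exp(-e^{cm})$ (Theorem 1). Missing indicators need not be independent across entries or rows.
2. Both terms are needed. In particular, for $\lambda=1$, two subspaces at squared distance $\exp(-e^{Cm})$ can generate exactly the same observed data (Theorem 2).
3. If $m\gtrsim\log\log n$ and $n\lambda^2\gtrsim s^2\log(np)$, the rate (1), with $\log(np)$ for $\log(ep/s)$, is attained in polynomial time (Theorem 3).
4. For Gaussian scores and observation rates bounded below, the upper bounds extend to as many as $np/2$ unknown dropout curves of arbitrary shape, one per gene and pair of cells. They fail with $np$ curves (Section 5).

Section 2 describes the estimator, Section 3 its properties, and Section 4 the polynomial-time algorithm. Section 5 treats dropout models. All proofs are in the Supplementary Material, which follows the discussion.

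### 1.1. Some notations

We write $[p]=\{1,\dots,p\}$ and use $|x|$ for the Euclidean norm. For a matrix $B$, let $B_j$ be its $j$th row, written as a column, and let $B_J$ consist of the rows in $J$. Put $\|B\|_{2,\infty}=\max_j|B_j|$ and $\|B\|_{(t)}=\max_{|J|\le t}\|B_J\|_F$. A matrix is *$t$-sparse* if it has at most $t$ nonzero rows. A *frame* is a matrix $B$ with orthonormal columns, and $P_B=BB^T$. The matrix $\operatorname{abs}(X)$ has entries $|X_{ij}|$, and $\phi$ is the standard normal density in any dimension. Positive constants $c,C$ may vary between occurrences. Unless stated otherwise, they depend only on $r,\delta,K$ below.

### 1.2. Motivation of the proposed method

If $x\sim N(\theta,1)$, then given $|x|=a$ its sign $S$ has probability proportional to $e^{a\theta S}$. Selection based on magnitudes does not change this law. Removing selection by conditioning is a classical device (Kalbfleisch (1978), Liang and Qin (2000)).

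In PCA, conditioning leaves a logistic factor model with an unknown score for each row. This is an incidental parameter problem in the sense of Neyman and Scott (1948). The usual remedy is to condition further on the sufficient statistic $T$ for the score (Andersen (1970)). Here $T$ is a sum of signs with generic real weights, so it determines all the signs that enter it.

We instead make an estimating function orthogonal to the Fourier modes of $T$ up to frequency $N$. The remaining bias is of order $e^{-c\sqrt N}$. The magnitudes are random before they are selected, and this lets us take $N=e^{cm}$ while keeping a constant fraction of the information.

Projecting out individual effects is the idea of functional differencing (Bonhomme (2012)), which has approximate and higher-order versions (Dhaene and Weidner (2023), Bonhomme, Jochmans and Weidner (2024)). Our contribution is to carry out such a projection to exponentially high order, uniformly over adversarial patterns, for a high-dimensional target.

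### 1.3. Model

The rows of $X\in\mathbb R^{n\times p}$ are

$$X_i=\sqrt\lambda\,Vu_i+W_i,\qquad W_i\overset{\text{iid}}\sim N(0,\sigma^2I_p),\tag{2}$$

where $\sigma^2\in[1,K]$ is unknown. The scores $U=(u_1,\dots,u_n)$, $u_i\in\mathbb R^r$, are either fixed or random and independent of $W$. They may, for example, form clusters. For $m\ge1$ and $s\le p$, the loading matrix belongs to

$$\Theta(s,m)=\{V:\ V\text{ is an }s\text{-sparse }p\times r\text{ frame},\ (1+\lambda)\|V\|_{2,\infty}^2\le1/m\}.$$

For bounded $\lambda$ and nonzero loadings of comparable size, $m$ is of order $s$. We observe a set $\Omega\subset[n]\times[p]$ and the entries $X_\Omega$. Let $O_i=\{j:(i,j)\in\Omega\}$.

**CONDITION 1 (Sign-blindness).** Given $U$ and $\operatorname{abs}(X)$, the set $\Omega$ is independent of the signs of $X$.

**CONDITION 2 (Overlap).** For every $I\subset[p]$ with $|I|\le2r+1$,

$$\frac1n\sum_iu_iu_i^T1\{I\subset O_i\}\succeq\delta I_r,\qquad\text{and}\qquad\frac1n\sum_i|u_i|^4\le K.$$

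Condition 1 allows even dropout curves that differ from entry to entry, retention of the largest magnitudes in each row, and selection by cell type. Condition 2 concerns the realized pattern, and we write $\mathcal E$ for the event that it holds. It does not require any complete row. The loss is $L(V,\widehat V)=\|P_V-P_{\widehat V}\|_F^2$.

## 2. Proposed method

The first step builds a matrix $\Psi(B)$ whose mean nearly vanishes when the span of $B$ contains that of $V$. The second step searches for a frame that makes it small. Let $k=\lceil\lambda\rceil$, and call a frame *$a$-spread* if $k\|B\|_{2,\infty}^2\le1/a$. Every $V\in\Theta(s,m)$ is $m$-spread. Tuning parameters are specified in Section 2.3.

### 2.1. Step 1: Removing the scores

Let $B$ be an $\bar m$-spread frame with $q\in\{r,2r\}$ columns. Put $O_i'=\{j\in O_i:\tau\le|X_{ij}|\le1/\tau\}$. For a row $i$ and a set $J\subset[p]$, let $S$ be the vector of signs of $X_{ij}$, $j\in J\cap O_i'$. Vectors indexed by this set are padded with zeros when needed. Define

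$$A=\operatorname{diag}\big(|X_{ij}|1\{j\in J\cap O_i'\}\big),\quad G=kB^TA^2B,\quad H=\sqrt k\,ABG^{-1/2},\quad T=H^TS.$$

Let $D(\omega)=\sum_j\sin^2(H_j^T\omega)$. We call $(i,J)$ *regular* if $G\succeq\alpha I_q$ and

$$D(l)\ge8(q+1)\log N\quad\text{for all }l\in\mathbb Z^q\text{ with }|l|\ge1/(2\eta),\ |l|_\infty\le3N.\tag{3}$$

Fix a smooth, even, compactly supported $\chi\ge0$ on $\mathbb R^q$ that equals one on the unit ball and satisfies $\sum_{l\in\mathbb Z^q}\chi(t+2\pi l)=1$. Put

$$w=\chi/\phi,\qquad g(t)=t\exp\{-1/(1-4|t|^2)\}\,1\{|t|<1/2\}.$$

Let $E_f$ be expectation when $S$ has probability proportional to $e^{f^TS}$, so that $E_0$ refers to uniform signs. For a regular pair, define $\widetilde S$, with vector coefficients $c_l$, by

$$\widetilde S=(I-P_H)S-\sum_{|l|_\infty\le N}c_le^{\mathrm il^TT},\qquad E_0\big[\widetilde S\,w(T)e^{-\mathrm il^TT}\big]=0\quad(|l|_\infty\le N).\tag{4}$$

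Set $\Phi=\widetilde Sg(T)^T-E_0[\widetilde Sg(T)^T]$ and $\psi_{iJ}=A\Phi G^{-1/2}$. For other pairs, set $\psi_{iJ}=0$. Finally, let

$$\Psi(B)=\frac{\sqrt k}{n\lambda}\sum_{i=1}^nk\,E_J\psi_{iJ}\in\mathbb R^{p\times q},\tag{5}$$

where $E_J$ averages over a set $J$ that contains each feature independently with probability $1/k$. When $\lambda\le1$, we simply have $J=[p]$.

### 2.2. Step 2: Selecting a subspace

The mean of $\Psi$ can also vanish far from $V$. We therefore test each candidate together with some larger subspaces.

Fix $3r$ disjoint sets of $\lfloor mk/48\rfloor$ features. Their union has at most $s$ elements, because $\Theta(s,m)\neq\emptyset$ implies $s\ge rmk$. Given $p\times r$ frames $B,B'$, choose by a fixed rule a $p\times r$ frame $Z$ that is orthogonal to both and lies in the span of the indicators of these sets. Let $B\vee B'$ be a frame spanning the columns of $[B,\ B'+\epsilon_0Z]$.

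> **ALGORITHM (Selection).**
> **Inputs:** $X_\Omega$ and two finite lists $\mathcal N,\mathcal N'$ of $s'$-sparse, $(m/16)$-spread $p\times r$ frames.
> 1. For $B\in\mathcal N$, let $Q(B)$ be the maximum of $\|\Psi(\widetilde B)\|_{(4s')}$ over $\widetilde B\in\{B\}\cup\{B\vee B':B'\in\mathcal N'\}$.
> 2. Output a minimizer of $Q$ over $\mathcal N$.

The estimator $\widehat V$ takes $\mathcal N$ and $\mathcal N'$ to be maximal $\varepsilon_n$-separated and $d_1$-separated subsets of $\Theta(s,m)$, in the distance $L^{1/2}$.

### 2.3. Choosing the tuning parameters

The proof of Lemma 2 fixes small constants $\tau,\alpha,c_*,d_0$, in this order. We then set

$$\epsilon_0=\frac{d_0}{2\sqrt r},\quad d_1=\frac{\epsilon_0d_0}8,\quad\bar m=\frac{\epsilon_0^2m}{2000},\quad\eta=(\tau^2\alpha\bar m)^{-1/2},\quad N=\lceil e^{c_*\bar m}\rceil.$$

We take $s'=C_1s$, with a large integer $C_1$ fixed in the proof of Theorem 3. The method uses $r,\delta,K,s,m,\lambda$ and nothing else about the mechanism. If $m$ is below a large constant, the upper bounds that follow are trivial and any output will do.

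## 3. Theoretical properties

### 3.1. Main results

Write $b_N=e^{-c\sqrt N}$. The first lemma shows that $\Phi$ has almost no response to a tilt inside the span of $H$, but responds linearly to a tilt outside it.

**LEMMA 1.** *Let $H$ be a frame with $q\le 2r$ columns that satisfies $\|H\|_{2,\infty}\le\eta\le c$ and (3), with $N\ge1/\eta$. Then (4) has a unique solution, $\widetilde S$ is real, and $|\widetilde S-(I-P_H)S|\le C\eta$. For every $f$, with $\zeta=H^Tf$ and $y=f-H\zeta$,*

$$\|E_f\Phi-\kappa(f)\,y\zeta^T\|_F\le C\big(\eta|y||f|+|y|^2+b_N|f|^2\big),\tag{6}$$

*where $ce^{-|f|^2/2}\le\kappa(f)\le C$.*

Let $\mathcal G$ be the $\sigma$-field generated by $(U,\operatorname{abs}(X),\Omega)$. Put $\overline\Psi=E[\Psi\mid\mathcal G]$, $d(B)=\|(I-P_B)V\|_F$ and $s_*=s\log(ep/s)$.

**LEMMA 2.** *Suppose Condition 1 holds, $V$ is $\bar m$-spread, $\bar m\ge C$ and $n\ge C\log p$. Let $\mathcal F$ be a nonrandom family of $\bar m$-spread frames with $r$ or $2r$ columns, with $\log|\mathcal F|\le cnk$. On $\mathcal E$, outside an event in $\mathcal G$ of probability at most $Ce^{-cn}$, every $B\in\mathcal F$ satisfies the following, where $d=d(B)$.*

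*(a) $\|\overline\Psi(B)\|_F\le C(d+b_N)$.*

*(b) If $d\le d_0$, then $\Delta_B=(I-P_B)V(B^TV)^+$ satisfies $d\le\|\Delta_B\|_F\le2d$ and*

$$\langle\Delta_B,\overline\Psi(B)\rangle\ge cd^2-Cdb_N.$$

*(c) For $x\ge1$, $P\big(\|\Psi(B)-\overline\Psi(B)\|_{(4s')}>C\varepsilon_n\sqrt x\mid\mathcal G\big)\le e^{-xs_*}$.*

These lemmas give the main result.

**THEOREM 1.** *Suppose that (2) and Condition 1 hold, $V\in\Theta(s,m)$ and $n\ge C\log p$. On $\mathcal E$, outside an event of probability at most $Ce^{-cn}+e^{-s_*}$,*

$$L(V,\widehat V)\le C\,\frac{1+\lambda}{\lambda^2}\,\frac{s\log(ep/s)}n+C\exp(-e^{cm}).\tag{7}$$

*If $m\ge C\log\log n$, the second term can be omitted.*

The last statement holds because $s\ge1+\lambda$, so that $\varepsilon_n^2\ge1/n$.

### 3.2. Lower bounds

**THEOREM 2.** *Let $\sigma=1$ and let the $u_i$ be independent $N(0,I_r)$.*

*(a) If $s\ge Cm(1+\lambda)$, then even with complete data, every estimator has loss at least $c(\varepsilon_n^2\wedge1)$ with probability at least $1/2$ under some $V\in\Theta(s,m)$.*

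*(b) Let $\lambda=1$, let $m$ be an integer with $s\ge4rm$, and let $0<\gamma\le1/16$. There are $V^0,V^1\in\Theta(s,m)$ with*

$$L(V^0,V^1)\ge\exp(-e^{C_\gamma m}),$$

*and two mechanisms satisfying Condition 1, under which $(\Omega,X_\Omega)$ has the same distribution for every $n$. Both mechanisms delete whole rows independently, each with probability at most $4\gamma$.*

*In both parts, $P(\mathcal E)\ge1-C/n$ for $\delta=1/2$ and $K=(r+1)^2$.*

**REMARK 1.** Take $\lambda=1$, $s\ge Cm$ and $s_*\le n^{1-a}$ for a fixed $a>0$. When $m\ge C\log\log n$, the optimal rate is (1). When $m\le c\log\log n$, the worst-case error is at least $\exp(-\sqrt{\log n})$ with probability $1/2$, so no polynomial rate is possible. The order $\log\log n$ in Theorem 1 is therefore sharp.

## 4. Computational algorithm

We now replace the two nets by one list of polynomial size. Starting values come from ratios of cross moments, in the spirit of the pivot regressions of Sportisse, Boyer and Josse (2020). They are refined by hard thresholding at an enlarged sparsity level, as in Jain, Tewari and Kar (2014).

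For a $p\times r$ matrix $F$, define $\mathcal T(F)$ as follows. Keep the $s'$ longest rows, shorten each to length at most $2/\sqrt{mk}$, and round the entries toward zero to multiples of $1/(np)$. Discard the result if its smallest singular value is below $1/2$, and otherwise orthonormalize it. The output is $s'$-sparse and $(m/16)$-spread. For distinct $j,l\in I$, put

$$M^I_{jl}=\frac1{n\lambda}\sum_i\frac{1\{I\subset O_i'\}}{X_{ij}X_{il}}.$$

Let $\beta$ and $h$ be small constants.

> **ALGORITHM (Polynomial time).**
> 1. Enumerate all disjoint $r$-sets $I_1,I_2\subset[p]$ and all $r\times r$ matrices $\Gamma$ with entries in $(\beta/\sqrt s)\mathbb Z\cap[-1,1]$. For each choice, form $F$ with zero rows on $I_1\cup I_2$ and other rows
> $$F_j^T=M^I_{j,I_2}(M^I_{I_1,I_2})^{-1}\Gamma,\qquad I=I_1\cup I_2\cup\{j\}.$$
> Skip the choice if an inverse does not exist.
> 2. Starting from each $B=\mathcal T(F)$, repeat $B\leftarrow\mathcal T(B+h\Psi(B))$ for $\lceil C\log n\rceil$ steps.
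> 3. Run Selection with $\mathcal N=\mathcal N'$ equal to the list of surviving final iterates.

**THEOREM 3.** *In the setting of Theorem 1, suppose that $m\ge C\log\log n$ and $n\lambda^2\ge Cs^2\log(np)$. Run the algorithm with $m$ replaced by $C\log\log n$, evaluating $E_0$ and $E_J$ by simulation. It uses $(np)^{O(1)}$ real arithmetic operations, with exponent depending on $r,\delta,K$. On $\mathcal E$, outside an event of probability $O(1/n)$, its loss is at most a constant times*

$$\widetilde\varepsilon_n^{\,2}=\frac{1+\lambda}{\lambda^2}\,\frac{s\log(np)}n.$$

In the regime $p>n$, $s=O(\sqrt n)$ of Park and Zhao (2019), this is the rate (1). The requirement $n\lambda^2\gtrsim s^2\log p$ is of the order that diagonal thresholding (Johnstone and Lu (2009)) needs with complete data.

## 5. Applications to single-cell dropout models

Consider

$$X_{ij}=\mu_{ij}+\sqrt\lambda\,V_j^Tu_i+W_{ij},\qquad P\big((i,j)\in\Omega\mid U,X\big)=p_{ij}\,\pi_{ij}(X_{ij}).\tag{8}$$

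Here $W$ is as in (2), and the $u_i$ are independent $N(0,\Lambda)$ with $K^{-1}I\preceq\Lambda\preceq I$. Entries are observed independently given $(U,X)$. The means $\mu_{ij}$, the numbers $p_{ij}\in[0,1]$ and the measurable curves $\pi_{ij}:\mathbb R\to[0,1]$ are nonrandom and unknown.

**COROLLARY 1.** *In (8), suppose that $V\in\Theta(s,m)$, $n\ge C\log p$, and every entry is observed with marginal probability at least $\delta_0$. Suppose also that one of the following holds.*

*(a) All means are zero and all curves are even.*

*(b) The cells fall into known batches of size at least two, and $\mu_{ij}$ and $\pi_{ij}$ depend on $i$ only through its batch.*

*Then some estimator satisfies (7) with probability at least $1-C/n-e^{-s_*}$. Theorem 3 also applies under its additional assumptions. The constants depend only on $r,K,\delta_0$.*

Part (a) includes the eight curves of Park and Zhao (2019), combined with heterogeneous $p_{ij}$. Part (b) needs no symmetry, monotonicity or smoothness, and it allows hard detection limits. The reason is that the difference of two cells from one batch is automatically sign-blind. Each curve may act on just two entries, so the curves themselves cannot be learned.

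The second cell in each batch is essential.

**THEOREM 4.** *In (8), let $r=\lambda=\sigma=\Lambda=1$, $\mu_{ij}=0$, $p_{ij}=1$, $p\ge2s$ and $0<\gamma<1/2$. For every estimator, there are curves $\pi_{ij}$ with values in $[1-2\gamma,1]$, and a unit vector $V$ with $s$ equal nonzero entries, for which the loss is at least $1/2$ with probability at least*

$$\tfrac12-2ns\,e^{-\gamma\sqrt s/4}.$$

For example, take $s\asymp n^{1/3}$, $p$ polynomial in $n$, and equal loadings. Batches of two give the complete-data rate in polynomial time, whereas batches of one admit no uniformly consistent estimator.

## 6. Discussion

For spread loadings and under overlap, arbitrary dependence of the pattern on magnitudes costs a constant factor and a doubly exponentially small additive term.

Several restrictions remain. The noise is Gaussian with a common variance, the rank is fixed, and the dependence on $\delta$ is not optimized. The class $\Theta(s,m)$ excludes individually strong features. The constants in the upper and lower double exponentials differ. The mechanisms in Theorem 2(b) use the scores, and we do not claim that its lower bound holds in the smaller model (8). Finally, the polynomial in Theorem 3 has high degree, and we have not studied numerical performance.

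## SUPPLEMENTARY MATERIAL

### S1. Proof of Lemma 1

*Characteristic functions.* Let $z,z'$ be unit vectors orthogonal to the columns of $H$. Write $\varphi(\omega)$, $\varphi_z(\omega)$ and $\varphi_{zz'}(\omega)$ for the $E_0$-expectations of $e^{\mathrm i\omega^TT}$ multiplied by $1$, $z^TS$ and $(z^TS)(z'^TS)$, respectively. For $|\omega|\le1/\eta$, put $x_j=H_j^T\omega\in[-1,1]$ and $t_j=\tan x_j$. Independence of the signs gives

$$\varphi=\prod_j\cos x_j,\qquad\varphi_z=\mathrm i\varphi\,z^Tt,\qquad\varphi_{zz'}=\varphi\Big\{\sum_jz_jz_j'(1+t_j^2)-(z^Tt)(z'^Tt)\Big\}.$$

We have $|x|=|\omega|$, $|x_j|\le\eta|\omega|$ and $z^Tx=z'^Tx=0$. On $[-1,1]$, we also have $-a^2/2-a^4\le\log\cos a\le-a^2/2$ and $|\tan a-a|\le|a|^3$. Hence, for $|\omega|\le1/\eta$,

$$|\varphi-e^{-|\omega|^2/2}|+|\varphi_z|+|\varphi_{zz'}-z^Tz'e^{-|\omega|^2/2}|\le C\eta^2e^{-|\omega|^2/4}.\tag{9}$$

For all $\omega$, we have $|\varphi|\le e^{-D/2}$ and, by Cauchy–Schwarz, $|\varphi_z|\le\sqrt De^{-(D-1)/2}\le Ce^{-D/4}$. The function $\sqrt D$ is 1-Lipschitz. Thus $D(\omega)\ge D(l)/2-q/4$, where $l$ is the nearest lattice point. By (3), $e^{-D(\omega)/4}\le CN^{-q-1}$ when $|\omega|>1/\eta$ and $|\omega|_\infty\le3N$. Together with (9), this gives

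$$\int_{|\omega|_\infty\le3N}\big(|\varphi-e^{-|\omega|^2/2}|+|\varphi_z|\big)\,d\omega\le C\eta.\tag{10}$$

*Solving (4).* The equations are $\sum_{l'}\gamma_{l-l'}c_{l'}=\beta_l$, where

$$\gamma_l=(2\pi)^{-q}E_0[w(T)e^{-\mathrm il^TT}],\qquad\beta_l=(2\pi)^{-q}E_0[(I-P_H)S\,w(T)e^{-\mathrm il^TT}].$$

Write $w(t)=\int\widehat w(\omega)e^{\mathrm i\omega^Tt}d\omega$. Since $\int\chi(t)e^{-\mathrm il^Tt}dt=(2\pi)^q1\{l=0\}$,

$$\gamma_l-1\{l=0\}=(2\pi)^{-q}\int\widehat w(\omega+l)\big(\varphi(\omega)-e^{-|\omega|^2/2}\big)\,d\omega.$$

The same formula gives $z^T\beta_l$ if the bracket is replaced by $\varphi_z$. As $\widehat w$ decays rapidly, $\sum_{|l|_\infty\le2N}|\widehat w(\omega+l)|$ is bounded, and its integral over $|\omega|_\infty>3N$ is at most $C/N$. Therefore (10) yields

$$\sum_{|l|_\infty\le2N}\big(|\gamma_l-1\{l=0\}|+|z^T\beta_l|\big)\le C\eta.$$

For small $\eta$, the system matrix is within $1/2$ of the identity in the $\ell_1$ operator norm. The solution is thus unique, and $\sum_l|z^Tc_l|\le C\eta$ for every unit vector $z$. This proves the bound on $\widetilde S$. Uniqueness and the symmetry of $w$ show that $\widetilde S$ is real and odd in $S$.

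*Tilts inside the span.* Put $\Phi^0=\widetilde Sg(T)^T$, which is even in $S$. If $F$ is smooth and supported in $\{|t|\le1/2\}$, then

$$F(t)=w(t)\sum_lF_le^{\mathrm il^Tt},$$

where the $F_l$ are the Fourier coefficients of $F\phi$ on $[-\pi,\pi]^q$. By (4),

$$|E_0[\widetilde SF(T)]|\le C\sum_{|l|_\infty>N}|F_l|.$$

Cauchy's estimates give the standard bound $C^{a+1}(a!)^2$ for the derivatives of order $a$ of $g\phi$. On its support, the derivatives of order $a$ of $\cosh(\zeta^Tt)-1$ are at most $2^aa!\,|\zeta|^2e^{|\zeta|}$. Apply Leibniz's rule and integrate by parts $\lfloor c\sqrt{|l|}\rfloor$ times. The Fourier coefficients then decay as $e^{-c\sqrt{|l|}}$, and we obtain

$$\|E_0\Phi^0\|_F\le Cb_N,\qquad\|E_0[\Phi^0(\cosh\zeta^TT-1)]\|_F\le Cb_N|\zeta|^2e^{|\zeta|}.\tag{11}$$

*The main term.* Let $\mathcal Z=E_0e^{f^TS}$. Expanding in even moments shows that $\cosh|f|\le\mathcal Z\le e^{|f|^2/2}$. By radial symmetry,

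$$\int g(t)\sinh(\zeta^Tt)\phi(t)\,dt=\kappa_0\zeta,\qquad c\le\kappa_0\le Ce^{|\zeta|/2}.$$

Put $\kappa=\kappa_0/\mathcal Z$. It satisfies the stated bounds, and also $\kappa|\zeta|\le C$.

The Fourier transform of $g(t)\sinh(\zeta^Tt)$ is bounded by $C|\zeta|e^{|\zeta|}(1+|\omega|)^{-q-1}$. Replace $\widetilde S$ by $(I-P_H)S$, use (9) for $|\omega|\le1/\eta$, and use $|\varphi_{zz'}|\le1$ elsewhere. This gives

$$\|E_0[\Phi^0\,(y^TS)\sinh\zeta^TT]-\kappa_0y\zeta^T\|_F\le C\eta|y||\zeta|e^{|\zeta|}.\tag{12}$$

Suppose $|y|\le1$. By evenness, $\mathcal ZE_f\Phi^0=E_0[\Phi^0\cosh(a+b)]$, with $a=\zeta^TT$ and $b=y^TS$. Expand

$$\cosh(a+b)=1+(\cosh a-1)+b\sinh a+R,\qquad|R|\le b^2e^{|a|+|b|}.$$

On the support of $\Phi^0$ we have $|a|\le|\zeta|/2$, so $\|E_0[\Phi^0R]\|_F\le C|y|^2e^{|\zeta|}$. After centering, the constant term contributes $(\mathcal Z^{-1}-1)E_0\Phi^0$, which has norm at most $Cb_N|f|^2$. Now (6) follows from (11), (12) and $\mathcal Z\ge e^{|\zeta|}/2$.

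Suppose $|y|>1$. As $\kappa|\zeta|\le C$, it suffices to show that $\|E_f\Phi^0\|_F\le C|y|^2$. If $|\zeta|\le2|y|^2$, use $E_f|z^TS|\le1+|f|$ for unit $z$. Otherwise, Cauchy–Schwarz under $E_0$ gives the bound $Ce^{|\zeta|/2+|y|^2}/\mathcal Z\le C$. ∎

### S2. Proof of Lemma 2

Condition on $U$. We may assume that it satisfies the fourth moment bound. Rename $u_i/\sigma^2$ as $u_i$ and $\delta/K^2$ as $\delta$, which preserves Condition 2. Put $\theta_i=\sqrt\lambda Vu_i$ and $e_i=(I-P_B)\theta_i$, so that $|e_i|\le\sqrt\lambda\,d|u_i|$.

Given $\mathcal G$, all signs are independent, and those of $(i,J)$ have tilt $f=A\theta_i$. The vector $y$ is the residual of $Ae_i$ from the span of $AB$. We use this definition for irregular pairs as well. Then

$$|y|\le|e_{i,J}|/\tau,\qquad|y|\le|f|\le|\theta_{i,J}|/\tau.$$

Lemma 1 applies to every regular pair.

For nonnegative $x_j,x_j'$ and $0<a\le1$, conditioning on $j\in J$ and using Jensen's inequality gives

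$$kE_J\Big[\sum_{j\in J}x_j\Big(\sum_{j\in J}x_j'\Big)^a\Big]\le\sum_jx_j\cdot\Big(\max_jx_j'+\frac1k\sum_jx_j'\Big)^a.\tag{13}$$

For $x_j'=\theta_{ij}^2$, the last bracket is at most $2\lambda|u_i|^2/k$.

*Part (a).* Cauchy–Schwarz and (13) show that, for any matrix $\Delta$ and vector $v$,

$$kE_J\big[\|\Delta_J\|_F\,|v_J|\,|\theta_{i,J}|\big]\le\|\Delta\|_F\,|v|\,|u_i|\sqrt{2\lambda/k}.\tag{14}$$

By (6),

$$|\langle\Delta,E[\psi_{iJ}\mid\mathcal G]\rangle|\le C\|\Delta_J\|_F\big(|e_{i,J}|+b_N|\theta_{i,J}|\big)|\theta_{i,J}|.$$

Apply (14) with $v=e_i$ and $v=\theta_i$, and sum over $i$.

*Part (c).* Fix $\Delta$ with $\|\Delta\|_F=1$. Given $\mathcal G$, the sub-Gaussian norm of $\langle\Delta,\psi_{iJ}\rangle$ is at most $C\|\Delta_J\|_F(1+|\theta_{i,J}|)$. This follows from the bound on $\widetilde S$ and the boundedness of $g$.

Assign the features independently and uniformly to blocks $J_1,\dots,J_k$. Then $kE_J\psi_{iJ}$ is the average over assignments of $\sum_b\psi_{iJ_b}$, whose terms are conditionally independent. By the triangle inequality for the sub-Gaussian norm and (13), the centered version of $\langle\Delta,kE_J\psi_{iJ}\rangle$ has squared norm at most

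$$CkE_J\big[\|\Delta_J\|_F^2(1+|\theta_{i,J}|^2)\big]\le C(1+|u_i|^2).$$

Rows are conditionally independent, so $\langle\Delta,\Psi-\overline\Psi\rangle$ has squared norm at most $Ck/(n\lambda^2)\le C\varepsilon_n^2/s_*$. Take a $1/2$-net of the unit sphere on each support of at most $4s'$ rows. These nets have at most $e^{Cs_*}$ points in total, and a union bound proves (c).

*Part (b): reduction.* Write $\Delta=\Delta_B$. For $d\le1/2$, the singular values of $B^TV$ lie in $[1/2,1]$. Therefore

$$d\le\|\Delta\|_F\le2d,\qquad k\|\Delta\|_{2,\infty}^2\le16/\bar m,\qquad\Delta B^T\theta_i=e_i.$$

Since $\zeta=G^{1/2}B^T\theta_i/\sqrt k+H^TAe_i$, the main term in (6) contributes

$$\kappa\,y^TA\Delta G^{-1/2}\zeta=\kappa|y|^2/\sqrt k+O(\|\Delta_J\|_F|e_{i,J}|^2).$$

By (13) with $a=1/2$,

$$kE_J\big[\|\Delta_J\|_F|e_{i,J}|^2\big]\le C\lambda d^2|u_i|^2(\bar m^{-1/2}+d)/\sqrt k.$$

Bounding the other errors in (6) by (14), we find

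$$\langle\Delta,\overline\Psi\rangle\ge\frac1{n\lambda}\sum_ikE_J\big[1\{\text{regular}\}\,\kappa|y|^2\big]-Cd^2(\bar m^{-1/2}+d)-Cdb_N.\tag{15}$$

It remains to bound the first term below by $cd^2$, with $c$ independent of $d_0$ and $\bar m$. Taking $d_0$ small and $\bar m$ large then finishes the proof.

*Part (b): overlap.* Let $R^2=4K/\delta$ and $\mathcal I=\{i:|u_i|\le R\}$. The other rows contribute at most $\delta/4$ to the matrices in Condition 2.

For $i\in\mathcal I$ and large $\bar m$, we have $|\theta_{ij}|\le1$. Hence $P(|X_{ij}|\notin[\tau,1/\tau])\le3\tau$ for $\tau\le K^{-2}$. By Hoeffding's inequality, outside an event of probability $pe^{-2n\tau^2}$, each column has at most $4\tau n$ such entries in $\mathcal I$. Fix $\tau$ so that also $4\tau(2r+1)R^2\le\delta/4$. Then

$$\frac1n\sum_{i\in\mathcal I}u_iu_i^T1\{I\subset O_i'\}\succeq\frac\delta2I_r\qquad(|I|\le2r+1).\tag{16}$$

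The Gram determinant of $[AB,Ae_i]$ equals $k^{-q}\det(G)|y|^2$. The Cauchy–Binet formula therefore gives

$$kE_J[\det(G)|y|^2]=\sum_{|I|=q+1}1\{I\subset O_i'\}\prod_{j\in I}X_{ij}^2\ \det([B,e_i]_I)^2.$$

The last determinant equals $a_I^Tu_i$, for a vector $a_I$ that does not depend on $i$. Cauchy–Binet also gives $\sum_I(a_I^Tu)^2=\lambda|(I-P_B)Vu|^2$ for all $u$, so $\sum_I|a_I|^2=\lambda d^2$. By (16),

$$\frac1{n\lambda}\sum_{i\in\mathcal I}kE_J[\det(G)|y|^2]\ge c_0d^2,\qquad c_0=\tau^{4r+2}\delta/2.\tag{17}$$

*Part (b): discarding bad pairs.* Put $\xi(J)=k\sum_{j\in J}(|B_j|^2+|V_j|^2)$. For $i\in\mathcal I$, we have $\|G\|_2\le\xi/\tau^2$ and $|f|^2\le R^2\xi/\tau^2$. Also,

$$|y|^2\le\lambda R^2\tau^{-2}\sum_{j\in J}|((I-P_B)V)_j|^2.$$

Thus any collection $\mathcal B$ of pairs $(i,J)$ contributes to (17) at most

$$R^2\tau^{-2}d^2\,\max_j\frac1n\sum_{i\in\mathcal I}E_J[1_{\mathcal B}\det G\mid j\in J].\tag{18}$$

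We discard three collections, each contributing at most $c_0d^2/4$.

(i) Pairs with $\xi(J)>M$. Given $j\in J$, $\xi$ is a sum of independent variables in $[0,1]$ with total mean at most $3r+1$. Its moment of order $q+1$ is bounded, so (18) is at most $Cd^2/M$. Fix $M$ large.

(ii) Pairs with $\xi(J)\le M$ and $G\not\succeq\alpha I$. Here $\det G\le\alpha(M/\tau^2)^{q-1}$. Fix $\alpha$ small.

(iii) Pairs with $\xi(J)\le M$ and $G\succeq\alpha I$ for which (3) fails. Here $\det G\le C$. It suffices to prove, for a sufficiently small constant $\epsilon_1$, that

$$\max_j\frac1n\sum_iP_J\big((i,J\cup\{j\})\text{ is of type (iii)}\big)\le\epsilon_1.\tag{19}$$

The remaining pairs are regular, with $\det G\le C$ and $\kappa\ge c$. So (19) implies the required bound in (15).

*Proof of (19).* We bound type (iii) by an event that does not involve $\Omega$. Put $v_j=\sqrt kB_j$, $a_0=\alpha\tau^2$ and $\rho=a_0/(24M)$. For $\nu\in\mathbb Z^q\setminus\{0\}$, give feature $j$ the weight

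$$z_j=(v_j^T\nu)^2/|\nu|^2\le1/\bar m.$$

Call $j$ *resonant* in row $i$ if $|\sin(X_{ij}v_j^T\nu)|<\rho(1\wedge|v_j^T\nu|)$.

For $t=|v_j^T\nu|>0$, resonance places $X_{ij}$ within $\frac\pi2\rho(1\wedge t^{-1})$ of $(\pi/t)\mathbb Z$. The periodization of the density of $X_{ij}$ over this lattice is at most $(2\pi)^{-1/2}+t/\pi$, by unimodality. Hence resonance has probability at most $3\rho$.

Call $(i,J)$ *exceptional* if $\xi(J)\le M$ and, for some $0<|\nu|\le N^2$, the resonant features in $J$ have total weight above $a_0/4$. When $\xi(J)\le M$, we have $\sum_Jz_j\le M$ and $\sum_Jz_j^2\le M/\bar m$. By Hoeffding's inequality, a fixed pair is exceptional with probability at most

$$(3N^2)^q\exp\{-a_0^2\bar m/(32M)\}\le e^{-c\bar m},$$

provided that $c_*$ is small and $\bar m$ is large.

We claim that $(i,J)$ is exceptional whenever $(i,J\cup\{j\})$ is of type (iii). Suppose it is not, and let $G$ and $D$ refer to $J\cup\{j\}$. Take $l$ as in (3), and let $\nu$ be a lattice point nearest to $G^{-1/2}l$. Since $\alpha I\preceq G\preceq M\tau^{-2}I$, we have $c_1\bar m\le|\nu|^2\le N^4$ for large $\bar m$, with a constant $c_1\le1$.

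Because $G\succeq\alpha I$, the set $(J\cup\{j\})\cap O_i'$ has weight at least $a_0$. The nonresonant features of $J\cap O_i'$ therefore have weight at least $3a_0/4-1/\bar m\ge a_0/2$. Each such feature $j'$ satisfies

$$\sin^2(X_{ij'}v_{j'}^T\nu)\ge\rho^2(1\wedge|\nu|^2z_{j'})\ge\rho^2c_1\bar mz_{j'}.$$

Thus $D(G^{1/2}\nu)\ge c_2\bar m$, where $c_2=\rho^2c_1a_0/2$. Since $|G^{1/2}\nu-l|\le C$ and $\sqrt D$ is 1-Lipschitz, $D(l)\ge c_2\bar m/2$. For small $c_*$ this exceeds $8(q+1)\log N$. Hence (3) holds, a contradiction, and the claim follows.

Finally, let $Y=k\sum_iP_J((i,J)\text{ is exceptional})$. As in part (c), $Y$ is an average over block assignments of sums of $nk$ independent indicators. Jensen's inequality gives $Ee^Y\le\exp(2nke^{-c\bar m})$. For large $\bar m$, it follows that

$$P(Y>\epsilon_1nk)\le e^{-\epsilon_1nk/2}.$$

A union bound over $\mathcal F$ proves (19), simultaneously for all patterns $\Omega$. ∎

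### S3. Proof of Theorem 1

*Enlarged frames.* Let $B,B'$ be as in the Selection algorithm, and put $m_1=m/16$. The frame $Z$ satisfies $k\|Z\|_{2,\infty}^2\le6/m_1$. The identity

$$|Bx+(B'+\epsilon_0Z)x'|^2=|Bx+B'x'|^2+\epsilon_0^2|x'|^2$$

shows that $[B,B'+\epsilon_0Z]$ has smallest singular value at least $\epsilon_0/3$. Its rows have squared length at most $13/(km_1)$. Hence $\widetilde B=B\vee B'$ is $\bar m$-spread, and it is $3s'$-sparse.

If $B'x$ is at distance $t$ from the span of $\widetilde B$, then $t^2=|B'(x-x')-Bb|^2+\epsilon_0^2|x'|^2$ for some $x',b$. So $B'x$ is within $2t/\epsilon_0$ of the span of $B$. Consequently,

$$\frac{\epsilon_0}2\|(I-P_B)B'\|_F\le\|(I-P_{\widetilde B})B'\|_F\le\epsilon_0\sqrt r.$$

If $\|P_{B'}-P_V\|_F\le d_1$ and $d(B)>d_0$, the triangle inequality now gives

$$\epsilon_0d(B)/4\le d(\widetilde B)\le d_0.$$

In all cases $d(\widetilde B)\le d(B)$.

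Let $\overline Q$ be defined as $Q$, with $\overline\Psi$ in place of $\Psi$. Suppose that Lemma 2 holds for all frames involved and that some member of $\mathcal N'$ is within $d_1$ of $V$. Apply part (b) to $B$ if $d(B)\le d_0$, and to the enlarged frame above otherwise. The matrix $\Delta$ is $4s'$-sparse in both cases. With part (a), we get

$$c\,d(B)-Cb_N\le\overline Q(B)\le C(d(B)+b_N).\tag{20}$$

*The net.* We may assume $\varepsilon_n\le c$ and $m\ge C$, since the loss is at most $2r$. A frame $B$ can be rotated so that $\|B-V\|_F\le\|P_B-P_V\|_F$, and always $\|P_B-P_{B'}\|_F\le2\|B-B'\|_F$. By a volume argument on each support, at most $e^{s_*}(1+4x)^{sr}$ points of $\mathcal N$ lie within $x\varepsilon_n$ of $V$. Similarly, $\log|\mathcal N'|\le Cs_*$.

Since $s_*\le nk\varepsilon_n^2$, the family $\mathcal F$ of candidates and their enlargements satisfies

$$\log|\mathcal F|\le Cnk\,\varepsilon_n^2\log(C/\varepsilon_n).$$

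For small $\varepsilon_n$, Lemma 2 applies. Use part (c) on each shell $x-1\le\sqrt2\,d(B)/\varepsilon_n<x$, $x=1,2,\dots$, and sum the probabilities. Outside a further event of probability $e^{-s_*}$,

$$|Q(B)-\overline Q(B)|\le C\sqrt{\varepsilon_n^2+\varepsilon_nd(B)}\qquad\text{for all }B\in\mathcal N.$$

Some point of $\mathcal N$ is within $\varepsilon_n$ of $V$, so $Q(\widehat V)\le C(\varepsilon_n+b_N)$. The lower bound in (20) then gives $d(\widehat V)\le C(\varepsilon_n+b_N)$. Finally, $L(V,\widehat V)=2d(\widehat V)^2$ and $b_N^2\le C\exp(-e^{cm})$. ∎

### S4. Proof of Theorem 2

*Part (a).* We follow the usual Fano argument for sparse PCA, using flat vectors. Let $a_1,\dots,a_r$ be normalized indicators of disjoint sets of size $\lfloor s/(2r)\rfloor$.

By Lemma 4.10 of Massart (2007), if $p'\ge4D$, there are at least $\exp\{0.233D\log(p'/D)\}$ subsets of $[p']$ of size $D$ whose pairwise symmetric differences exceed $D/2$. Apply this to the remaining features with $D=\lfloor s/8\rfloor$. For each resulting normalized indicator $z$, let

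$$V_z=[\sqrt{1-t^2}\,a_1+tz,\ a_2,\dots,a_r]\in\Theta(s,m).$$

There are at least $e^{cs_*}$ such frames, with pairwise losses in $[t^2/2,4t^2]$. The Kullback–Leibler divergence between two of the models is $n\lambda^2L/\{4(1+\lambda)\}$. Fano's inequality with $t^2=c(\varepsilon_n^2\wedge1)$ proves (a).

*Part (b).* First let $r=1$. Constants may now depend on $\gamma$. Put $b=4m$, let $v_1$ be the normalized indicator of $[b]$, and let $v_0$ be a nearby unit vector supported on $[b]$. The other coordinates play no role, so write a row as $x\in\mathbb R^b$, with $a=\operatorname{abs}(x)$.

Let $R^2=(b+3)/\gamma$. Let $\mathcal A$ be the set of $a$ such that $|a|\le R$ and

$$|z^Ta|\ge\gamma3^{-b}\quad\text{for all }z\in\{0,\pm1\}^b\setminus\{0\}.$$

This condition is unchanged when $a$ is replaced by $x$. Given $u$, each $z^Tx$ is normal with variance at least one. Also, $E|x|^2=b+1$ and $E[u^2|x|^2]=b+3$. Under either model, it follows that

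$$P(a\notin\mathcal A)\le2\gamma,\qquad E[u^21\{a\notin\mathcal A\}]\le2\gamma.\tag{21}$$

Under model $j\in\{0,1\}$, keep the row with probability $\rho_j(u,a)$, and set $\rho_j=0$ off $\mathcal A$. With $t_j=v_j^Tx$, a kept row has subdensity

$$2^{-1/2}\phi(x)\,e^{t_j^2/4}\,E\rho_j(u',a),\qquad u'\sim N(t_j/2,\,1/2).\tag{22}$$

Take $\rho_0=1-\gamma$ on $\mathcal A$.

Fix $a\in\mathcal A$. The $2^b$ sign patterns give nodes $e^{\mathrm it_1/(2R)}$ on the unit circle, separated by at least $e^{-Cb}$. Let $\sum_{l<2^b}c_l(a)z^l$ be the polynomial that takes the value

$$(1-\gamma)\big(e^{(t_0^2-t_1^2)/4}-1\big)$$

at each node. If $|v_0-v_1|\le R^{-2}$, Lagrange's formula gives $\sum_l|c_l(a)|\le\exp(Cb2^b)|v_0-v_1|$. On $\mathcal A$, define

$$\rho_1(u,a)=1-\gamma+\operatorname{Re}\sum_{l<2^b}c_l(a)\,e^{l^2/(4R^2)}e^{\mathrm ilu/R}.$$

Since $Ee^{\mathrm ilu'/R}=e^{\mathrm ilt_1/(2R)-l^2/(4R^2)}$ under model 1, the two subdensities (22) are identical. The deletion probabilities are then equal too.

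Choose $|v_0-v_1|=\exp(-C4^b)$ with $C$ large. Then $\rho_1\in[1-2\gamma,1]$ on $\mathcal A$, both vectors belong to $\Theta(s,m)$, and $L(v_0,v_1)\ge|v_0-v_1|^2$. By (21), $E\rho_j$ and $E[u^2\rho_j]$ are at least $1-4\gamma$.

For $r>1$, append to both models the same $r-1$ flat columns, on disjoint sets of $b$ new features. Then $E[uu^T\rho_j]\succeq\frac34I_r$. In both parts, the claim about $\mathcal E$ follows from Chebyshev's inequality and $E|u|^4=r(r+2)$. ∎

### S5. Proof of Theorem 3

We keep the conventions of Section S2. The assumptions give $b_N\le n^{-1/2}\le\widetilde\varepsilon_n\le c$.

Let $\mathcal F$ contain all possible outputs of $\mathcal T$ and their pairwise enlargements. Then $\log|\mathcal F|\le Cs\log(np)\le Cnk\widetilde\varepsilon_n^{\,2}$, so Lemma 2 applies. By part (c), outside an event of probability $C/n$,

$$\max_{B\in\mathcal F}\|\Psi(B)-\overline\Psi(B)\|_{(4s')}\le C\widetilde\varepsilon_n.\tag{23}$$

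*Cost.* Here $N=(\log n)^{O(1)}$. Regularity is a finite check, and the system (4) has $(2N+1)^q$ vector unknowns and a matrix whose inverse has $\ell_1$ norm at most two. All quantities averaged in (4) and (5), and the scaling factor in (5), are bounded by polynomials in $np$. By Hoeffding's inequality, polynomially many draws therefore evaluate every call of $\Psi$ within $n^{-1/2}$, with total failure probability at most $1/n$. This preserves (23). The number of starting values is at most $p^{2r}(Cs)^{r^2}$.

*A good starting value.* We have $E[1/X_{ij}\mid\mathcal G]=\tanh(|X_{ij}|\theta_{ij})/|X_{ij}|$ and $|\tanh x-x|\le|x|^3/3$. The fourth moment bound and Hoeffding's inequality give, with probability at least $1-1/n$ and for all $I,j,l$ used by the algorithm,

$$|M^I_{jl}-V_j^T\Sigma_IV_l|\le C|V_j||V_l|/m+\beta/s.\tag{24}$$

Here $\Sigma_I=n^{-1}\sum_iu_iu_i^T1\{I\subset O_i'\}$, whose eigenvalues lie in $[c,C]$ by (16). We may assume that $1/m\le\beta^2$.

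Call an $r$-set $I'$ *good* if $|V_j|^2\ge1/(4s)$ for all $j\in I'$ and

$$\det(V_{I'})^2\ge\tfrac14e^{-r}\prod_{j\in I'}|V_j|^2.$$

By Cauchy–Binet, $\det(V_{I'})^2$ is a probability distribution on $r$-sets, with inclusion probabilities $|V_j|^2$. Each of the two requirements fails with probability at most $1/4$. For the second, use $\sum_{I'}\prod_{j\in I'}|V_j|^2\le r^r/r!\le e^r$. The random set meets a given $r$-set with probability at most $r/m<1/2$. Hence two disjoint good sets $I_1,I_2$ exist.

Let $D_a$ be the diagonal matrix of the row lengths of $V_{I_a}$. The matrix $\bar V_a=D_a^{-1}V_{I_a}$ and its inverse are bounded. By (24),

$$D_1^{-1}M^I_{I_1,I_2}D_2^{-1}=\bar V_1\Sigma_I\bar V_2^T+O(\beta),\qquad M^I_{j,I_2}D_2^{-1}=V_j^T\Sigma_I\bar V_2^T+O\big(\beta(|V_j|+s^{-1/2})\big).$$

Some grid point satisfies $D_1^{-1}\Gamma=\bar V_1+O(\beta)$. For this choice, $|F_j-V_j|\le C\beta(|V_j|+s^{-1/2})$ outside $I_1\cup I_2$. The zero rows cost at most $\sqrt{2r/m}$. Thus $\|F-V\|_{(2s')}\le C\beta$.

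*Contraction.* Let $\varrho(B)$ be the Euclidean norm of the tangents of the principal angles between $B$ and $V$. Suppose that $V^\dagger=V\Gamma'$, where $\Gamma'$ has singular values in $[1,2]$, and put $x=\|F-V^\dagger\|_{(2s')}$.

Each support row of $V$ that thresholding discards is no longer than any retained row. If there is such a row, at least $s'-s$ retained rows lie off the support. Thresholding therefore leaves an error of at most $(1+\sqrt{s/(s'-s)})x$. Shortening rows does not increase the error, since $\|V^\dagger\|_{2,\infty}\le2/\sqrt{mk}$. After rounding, the matrix $F'$ satisfies

$$\|F'-V^\dagger\|_F\le x':=\big(1+(C_1-1)^{-1/2}\big)x+Cn^{-1/2}.$$

If $x'\le1/2$, it is not discarded, and

$$\varrho(\mathcal T(F))=\|(I-P_V)F'(V^TF')^{-1}\|_F\le x'/(1-x').\tag{25}$$

In particular, the good starting value has $\varrho\le C\beta$.

For an iterate with $d(B)\le d_0$, take $V^\dagger=B+\Delta_B=V(B^TV)^{-1}$, and note that $\|\Delta_B\|_F=\varrho(B)$. Expanding the square and using Lemma 2(a), (b) gives, for a small constant $h$,

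$$\|h\overline\Psi(B)-\Delta_B\|_F\le(1-c_3)\varrho(B)+Cb_N.$$

The constant $c_3>0$ does not depend on $C_1$. Fix $C_1$ with $(C_1-1)^{-1/2}\le c_3/2$, and then take $\beta$ and the bound on $\widetilde\varepsilon_n$ small. By (23), (25) and induction, the iterates $B^{(t)}$ from the good start survive, stay within $d_0$, and satisfy

$$\varrho(B^{(t+1)})\le(1-c_3/4)\,\varrho(B^{(t)})+C\widetilde\varepsilon_n.$$

The final list thus contains a frame within $C\widetilde\varepsilon_n\le d_1$ of $V$. By (20) and (23), Selection returns a frame with $d\le C\widetilde\varepsilon_n$. ∎

### S6. Proof of Corollary 1

In case (a), Condition 1 is immediate.

In case (b), form at least $n/3$ disjoint pairs $(i,i')$ within batches. For each pair, put

$$Y=(X_i-X_{i'})/\sqrt2,\qquad Y'=(X_i+X_{i'})/\sqrt2,\qquad\widetilde u=(u_i-u_{i'})/\sqrt2.$$

Then $Y$ follows (2) with score $\widetilde u$, and $Y'$ is independent of $(\widetilde u,Y)$. Declare $Y_j$ observed when both cells are observed at gene $j$. Given $(\widetilde u,Y,Y')$, these events are independent, with probabilities

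$$p_{ij}p_{i'j}\,\pi_{ij}\Big(\frac{Y_j'+Y_j}{\sqrt2}\Big)\,\pi_{ij}\Big(\frac{Y_j'-Y_j}{\sqrt2}\Big).$$

This expression is even in $Y_j$. Integrating out $Y'$ proves Condition 1 for the differences.

For Condition 2, note that $\theta\mapsto p_{ij}E\pi_{ij}(\mu_{ij}+\theta+W_{ij})$ is 1-Lipschitz and that $\sqrt\lambda|V_j|\le m^{-1/2}$. Given $|u_i|\le1$, each entry is therefore observed with probability at least

$$\delta_0-(1+\sqrt r)/\sqrt m\ge\delta_0/2,$$

independently across genes. (We may assume that $m$ is large.) For $|I|\le2r+1$, the bounded matrix

$$\widetilde u\widetilde u^T\,1\{I\subset O_i\cap O_{i'},\ |u_i|\le1,\ |u_{i'}|\le1\}$$

thus has expectation at least $cI_r$. Hoeffding's inequality and a union bound over $I$ give the overlap bound with probability $1-Ce^{-cn}$. Chebyshev's inequality gives the fourth moment bound, with a larger $K$, with probability $1-C/n$. The same argument for single rows covers case (a). Now apply Theorems 1 and 3. ∎

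### S7. Proof of Theorem 4

We use selection to imitate a shift in the mean, a device also used in the lower bounds of Ma et al. (2024). Let $v_0,v_1$ be normalized indicators of disjoint $s$-sets $J_0,J_1$. Let $P_*$ be the law of data that have both spikes, with each entry kept independently with probability $1-\gamma$.

Under hypothesis $a\in\{0,1\}$, take $V=v_a$. Draw independent standard normal variables $u_i'$ in advance, and put $\theta_i'=u_i'/\sqrt s$. For $j\in J_{1-a}$, let $\pi_{ij}(x)$ be

$$(1-\gamma)\exp(\theta_i'x-\theta_i'^2/2),$$

truncated to $[1-2\gamma,1]$. For all other $j$, let $\pi_{ij}=1-\gamma$.

Without truncation, an observed entry in $J_{1-a}$ would have subdensity $(1-\gamma)\phi(x-\theta_i')$, and averaging over the $u_i'$ would give exactly $P_*$. Truncation acts only where $|\theta_i'x-\theta_i'^2/2|>\gamma/2$. Let $z$ be standard normal. For both $x=z$ and $x=z+\theta_i'$, we have

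$$|\theta_i'x-\theta_i'^2/2|\le(u_i'^2+z^2)/\sqrt s.$$

The expected total variation error for one entry is therefore at most $2P(\chi_2^2>\gamma\sqrt s/2)=2e^{-\gamma\sqrt s/4}$.

The two averaged laws are thus within $4nse^{-\gamma\sqrt s/4}$ of each other. Since $L(v_0,v_1)=2$, no estimate has loss below $1/2$ for both. Under one of the averaged laws, the error probability is consequently at least $1/2-2nse^{-\gamma\sqrt s/4}$. Some realization of the $u_i'$ then gives nonrandom curves with at least this error probability. ∎

## REFERENCES

A, Y., ZHANG, G., ZENG, Y. and ZHANG, B. (2025). Computational efficient and minimax optimal nonignorable matrix completion. arXiv:2504.04016.

ANDERSEN, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. Roy. Statist. Soc. Ser. B* **32** 283–301.

BHATTACHARYYA, A., DASKALAKIS, C., GOULEAKIS, T. and WANG, Y. (2025). Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.

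BONHOMME, S. (2012). Functional differencing. *Econometrica* **80** 1337–1385.

BONHOMME, S., JOCHMANS, K. and WEIDNER, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.

CAI, T. T., MA, Z. and WU, Y. (2013). Sparse PCA: Optimal rates and adaptive estimation. *Ann. Statist.* **41** 3074–3110.

CHEN, X., NIU, X., XU, G. and ZHU, J. (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.

DHAENE, G. and WEIDNER, M. (2023). Approximate functional differencing. *SERIEs* **14** 379–416.

ELSENER, A. and VAN DE GEER, S. (2019). Sparse spectral estimation with missing and corrupted measurements. *Stat* **8** e229.

JAIN, P., TEWARI, A. and KAR, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Adv. Neural Inf. Process. Syst.* **27**.

JOHNSTONE, I. M. and LU, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* **104** 682–693.

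KALBFLEISCH, J. D. (1978). Likelihood methods and nonparametric tests. *J. Amer. Statist. Assoc.* **73** 167–170.

LI, J., WANG, J., WONG, R. K. W. and CHAN, K. C. G. (2024). A pairwise pseudo-likelihood approach for matrix completion with informative missingness. *Adv. Neural Inf. Process. Syst.* **37**.

LIANG, K.-Y. and QIN, J. (2000). Regression analysis under non-standard situations: A pairwise pseudolikelihood approach. *J. R. Stat. Soc. Ser. B* **62** 773–786.

LOUNICI, K. (2013). Sparse principal component analysis with missing observations. In *High Dimensional Probability VI* 327–356. Birkhäuser, Basel.

MA, T., VERCHAND, K. A., BERRETT, T. B., WANG, T. and SAMWORTH, R. J. (2024). Estimation beyond missing (completely) at random. Preprint.

MASSART, P. (2007). *Concentration Inequalities and Model Selection*. Springer, Berlin.

NEYMAN, J. and SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

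PARK, S. and ZHAO, H. (2019). Sparse principal component analysis with missing observations. *Ann. Appl. Stat.* **13** 1016–1042.

SPORTISSE, A., BOYER, C. and JOSSE, J. (2020). Estimation and imputation in probabilistic principal component analysis with missing not at random data. *Adv. Neural Inf. Process. Syst.* **33**.

VERCHAND, K. A., PENSIA, A., HAQUE, S. and KUDITIPUDI, R. (2026). High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712.

VU, V. Q. and LEI, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* **41** 2905–2947.

ZHU, Z., WANG, T. and SAMWORTH, R. J. (2022). High-dimensional principal component analysis with heterogeneous missingness. *J. R. Stat. Soc. Ser. B* **84** 2000–2031.
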